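\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\energy}{\mathcal{E}}
\newcommand{\rin}{\rho_{\mathrm{in}}}
\newcommand{\tot}[1]{\big\langle #1\big\rangle}
\newcommand{\one}{\mathbf{1}}

\title{The speed limit of the linearized JKO scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from the paper (L. Wang and M. Yan, Hessian informed mirror descent, arXiv:2106.13477), we ask when the Wasserstein distance in the JKO scheme may be replaced by the $H^{-1}$ norm weighted with the previous density. For the porous medium equation with exponent $m$, time step $\tau$ and background density $\delta$, we find the exact condition in every dimension. The scheme converges for all bounded data if and only if $\tau=o(\delta^{m-1})$ for $1<m<2$, $\tau=o(\delta\log^2\delta)$ for $m=2$, and $\tau=o(\delta)$ for $m>2$. In the opposite regime, the solution never leaves its initial support. At the threshold, for $m\ge2$ and monotone data on an interval, the scheme converges to the unique solution of a different free boundary problem, whose front law we compute. As applications, we obtain the sharp constant for Barenblatt solutions and prove convergence for aggregation-diffusion equations.
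\end{abstract}

\section{Introduction}
We study the time discretization of the porous medium equation
\begin{equation}\label{pme}
\partial_t\rho=\Delta\rho^m=\nabla\cdot(\rho\nabla p(\rho)),\qquad \rho(0)=\rin ,
\end{equation}
with no flux through the boundary of a smooth bounded domain $\Omega\subset\mathbb R^d$. Here $m>1$, $U(r)=r^m/(m-1)$, $p=U'$, and $0\le\rin\le K$ for some $K\ge1$. This is the Wasserstein gradient flow of $\energy(\rho)=\int U(\rho)$ \cite{Otto01}. It has a unique bounded weak solution with $\rho^m\in L^2(0,T;H^1)$. The solution obeys the comparison principle, is continuous for $t>0$, and is smooth where positive \cite{Vazquez}.

Each step of the JKO scheme \cite{JKO} involves an optimal transport problem. Wang and Yan \cite{WY} avoid it by freezing the metric at the previous step:
\begin{equation}\label{scheme}
\rho_0=\rin+\delta,\qquad
\rho_{n+1}=\arg\min_{\rho\ge0}\Big\{\frac1{2\tau}\|\rho-\rho_n\|_{-1,\rho_n}^2+\energy(\rho)\Big\},
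\end{equation}
where $\|f\|_{-1,\rho_n}^2=\sup_{\phi\in H^1\cap L^\infty}\int(2f\phi-\rho_n|\nabla\phi|^2)$. The distance term is now quadratic, and this is what allows them to place it in a mirror map. The background $\delta>0$ keeps the weight positive; their aggregation test uses $\delta=10^{-8}$. For all $\tau$ and $\delta$, the scheme conserves mass, preserves positivity and dissipates energy. Since the weighted norm linearizes the Wasserstein distance, it is argued in \cite{WY} that first order accuracy is retained.

Schemes with frozen mobility are common, and also arise from the Onsager principle \cite{CLX}. Error estimates for them, such as \cite{LWWYZ}, assume a smooth solution separated from zero. Canc\`es, Gallou\"et and Todeschi \cite{CGT} point out that a frozen weight cannot invade a vacuum. They make the weight implicit instead, and prove convergence for the linear Fokker--Planck equation with positive data. On a grid, a lagged degenerate mobility lets the support grow by only one cell per step, as observed by Barrett, Blowey and Garcke \cite{BBG}. For the Richards equation, Benfanich, Bourgault and Beljadid \cite{BBB} regularize a lagged coefficient, and construct solutions by sending the time step to zero before removing the regularization. To our knowledge, the joint limit $\tau,\delta\to0$ has not been determined.

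A formal calculation suggests what to expect. Ahead of a front we have $\rho_n\approx\delta$, so $\rho_{n+1}-\delta\approx\tau\delta\Delta p(\rho_{n+1})$. This is an absorption equation of the kind studied by Keller \cite{Keller} and Osserman \cite{Osserman}. Its solution falls from order one to order $\delta$ over the distance $\sqrt{\tau\delta}\int_\delta^1p'(r)(2r^m)^{-1/2}\rd r$. Dividing by $\tau$ and dropping constants gives the speed
\begin{equation}\label{speed}
c=c(\tau,\delta):=\frac1{\sqrt\tau}
\begin{cases}
\delta^{(m-1)/2},&1<m<2,\\
\delta^{1/2}\log(1/\delta),&m=2,\\
\delta^{1/2},&m>2.
\end{cases}
\end{equation}
We show that this single number decides whether \eqref{scheme} converges. The difficulty is that we have no comparison principle between solutions of the scheme, and its flux is not a gradient. For $m\le2$, the direct energy argument requires $\tau=o(\delta)$ and misses the threshold.

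Our results are arranged as follows.
\begin{itemize}
\item In Section~\ref{sec:conv} we prove that \eqref{scheme} converges to \eqref{pme} for all bounded data if and only if $c\to\infty$, with an error bound that needs no regularity. If $c\to0$, the boundary of the initial support becomes a wall.
\item In Section~\ref{sec:crit} we identify the limit when $c$ tends to a positive number, for $m\ge2$ and monotone data in one dimension.
\item In Section~\ref{sec:app} we derive the sharp constant for Barenblatt solutions, and extend the convergence result to energies with potential and interaction terms.
\end{itemize}
Section~\ref{sec:end} lists what remains open.

\section{Convergence of the scheme (\ref{scheme})}\label{sec:conv}
Throughout, $\tau\le1$ and $\delta\le1/2$, so that $\tau\le\sqrt\tau\le1/c$. Unless stated otherwise, $C$ depends only on $m$, $K$ and $\Omega$. We write
\[
t_n=n\tau,\quad p_n=p(\rho_n),\quad l_n=\log\rho_n,\quad J_n=\rho_n\nabla p_{n+1},\quad
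\tot{f_n}=\tau\sum_n\int_\Omega f_n\rd x .
\]
On $(t_n,t_{n+1}]$ we set $\rho_\tau=\rho_{n+1}$ and $J_\tau=J_n$, and $\rho_\tau(0)=\rho_0$. The Bregman divergence of a convex function $\eta$ is $D_\eta(r,s)=\eta(r)-\eta(s)-\eta'(s)(r-s)$.

\begin{lemma}\label{lem:EL}
The scheme \eqref{scheme} has a unique solution. It satisfies $\delta\le\rho_n\le K+\delta$, $\rho_{n+1}\in H^1(\Omega)$, and
\begin{equation}\label{EL}
\int(\rho_{n+1}-\rho_n)\phi+\tau\int J_n\cdot\nabla\phi=0\qquad\text{for all }\phi\in H^1(\Omega).
\end{equation}
\end{lemma}
\begin{proof}
Assume the bounds for $\rho_n$, and let $U^*$ be the conjugate of $U$ on $[0,\infty)$. Minimize
\[
\int\frac\tau2\rho_n|\nabla\pi|^2+U^*(\pi)-\rho_n\pi
\]
over $\pi\in H^1$ with values in $[p(\delta),p(K+\delta)]$. Truncation to this interval does not increase the functional, so the minimizer is also one in $H^1\cap L^\infty$. Its Euler--Lagrange equation is \eqref{EL} for $\tilde\rho=p^{-1}(\pi)$. Choosing $\phi=-\tau\pi$ in the definition of the norm bounds the objective in \eqref{scheme} from below by
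$\int U(\rho)-\pi(\rho-\rho_n)-\frac\tau2\rho_n|\nabla\pi|^2$.
This lower bound is attained at $\tilde\rho$, which is also its unique minimizer.
\end{proof}

For smooth convex $\eta\ge0$ on $(0,\infty)$, testing \eqref{EL} with $\eta'(\rho_{n+1})$ gives
\begin{equation}\label{entropy}
\tau^{-1}\tot{D_\eta(\rho_n,\rho_{n+1})}+\tot{\rho_n\,(\eta''p')(\rho_{n+1})\,|\nabla\rho_{n+1}|^2}\le\int\eta(\rho_0).
\end{equation}
The choices $\eta=U$ and $\eta=r^2$ yield
\begin{equation}\label{energy}
\tot{\rho_n|\nabla p_{n+1}|^2}\le C,\qquad \tot{(\rho_{n+1}-\rho_n)^2}\le C\tau .
\end{equation}
Hence $J_\tau$ is bounded in $L^2$, and for any functions $w_n$,
\begin{equation}\label{CS}
\tot{|w_n\nabla p_{n+1}|}\le C\tot{w_n^2/\rho_n}^{1/2}.
\end{equation}
We also use $\eta=r^{-\nu}$ with a fixed $\nu>0$. In this case
\begin{equation}\label{h}
D_\eta(r,s)=r^{-\nu}h(s/r),\qquad h(q)=1-(1+\nu)q^{-\nu}+\nu q^{-\nu-1}.
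\end{equation}
Since $h(1)=0$ and $h'(q)=\nu(1+\nu)q^{-\nu-2}(q-1)$, we have $\min\{(q-1)^2,9\}\le Ch(q)$. Define
\[
q_n=\min\{(\rho_{n+1}/\rho_n-1)^2,9\},\qquad A_n=\{\rho_{n+1}>4\rho_n\}.
\]
Then $q_n=9$ on $A_n$, while $(\rho_{n+1}-\rho_n)^2/\rho_n\le Cq_n$ outside $A_n$. From \eqref{entropy},
\begin{equation}\label{neg}
\tot{\rho_n^{-\nu}q_n}\le C\tau\delta^{-\nu},\qquad
\tot{\rho_n\rho_{n+1}^{m-2-\nu}|\nabla l_{n+1}|^2}\le C\delta^{-\nu}.
\end{equation}

\subsection{Convergence at high speed}
The main step is to show that $J_n$ is close to a gradient. For $m\le2$ we do not compare it with $\nabla\rho_{n+1}^m$ directly. We first modify $\rho_{n+1}^m$ where the density has recently grown fast.

\begin{proposition}\label{prop:cons}
There are $\sigma_n\in H^1(\Omega)$ such that
\begin{equation}\label{cons}
\tot{|J_n-\nabla\sigma_n|}+\tot{|\sigma_n-\rho_{n+1}^m|}\le C/c .
\end{equation}
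\end{proposition}
\begin{proof}
\emph{Case $m>2$.} Take $\sigma_n=\rho_{n+1}^m$. Then $J_n-\nabla\sigma_n=(\rho_n-\rho_{n+1})\nabla p_{n+1}$, and \eqref{energy}--\eqref{CS} give the bound $C\sqrt{\tau/\delta}$.

\emph{Case $1<m<2$.} Let $\nu=(m-1)/2$, so that $1/c=\sqrt\tau\delta^{-\nu}$ and $m-2-\nu=\nu-1$. Introduce a lower envelope with limited growth,
\begin{equation}\label{Z}
Z_0=\delta,\qquad Z_n=\min\{\rho_n,4Z_{n-1}\}\in H^1,\qquad G_n=\{\rho_n\le4Z_{n-1}\}\quad(n\ge1),
\end{equation}
and take $\sigma_n=Z_{n+1}^m$. On $G_n$ we have $Z_n=\rho_n\le4\rho_{n-1}$. For almost every $x\notin G_n$ there are two possibilities.
\begin{enumerate}
\item[(i)] The point lies in none of $G_1,\dots,G_n$. Then $Z_n=4^n\delta$ and $\nabla Z_n=0$.
\item[(ii)] There is a last $k<n$ with $x\in G_k$. Then $x\in G_k\cap A_k$, $Z_n=4^{n-k}\rho_k$, and $\nabla Z_n=Z_n\nabla l_k$.
\end{enumerate}
Recall that $Z_n\le K+1$. For fixed $x$, case (i) therefore occurs for at most $C\delta^{-\nu}$ indices $n$. Case (ii) with a given $k$ occurs for at most $C\rho_k^{-\nu}$ indices, and the corresponding values $Z_n^m$ form a geometric progression with sum at most $C$. By \eqref{neg},
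\begin{equation}\label{badset}
\tot{\one_{G_n^c}}\le C\tau\delta^{-\nu}+C\tot{\one_{A_k}\rho_k^{-\nu}}\le C\tau\delta^{-\nu}.
\end{equation}
Since $\rho_k^\nu\le4\rho_{k-1}\rho_k^{\nu-1}$ on $G_k$, the two estimates in \eqref{neg} also give
\begin{equation}\label{badgrad}
\tot{\one_{G_n^c}|\nabla Z_n^m|}\le C\tot{\one_{G_k\cap A_k}|\nabla l_k|}
\le C\tot{\one_{A_k}\rho_k^{-\nu}}^{1/2}\tot{\one_{G_k}\rho_k^\nu|\nabla l_k|^2}^{1/2}\le C\sqrt\tau\delta^{-\nu}.
\end{equation}
Now write
\begin{equation}\label{wn}
J_n-\nabla\sigma_n=w_n\nabla p_{n+1}-\one_{G_{n+1}^c}\nabla Z_{n+1}^m,\qquad w_n=\rho_n-\rho_{n+1}\one_{G_{n+1}} .
\end{equation}
We have $w_n^2/\rho_n\le C(q_n+\one_{G_{n+1}^c})$ and $|\sigma_n-\rho_{n+1}^m|\le C\one_{G_{n+1}^c}$. Thus \eqref{cons} follows from \eqref{CS}, \eqref{neg}, \eqref{badset} and \eqref{badgrad}.

\emph{Case $m=2$.} Put $L=\log(1/\delta)$ and $g_n=l_n+l_{n-1}$. The logarithm in \eqref{speed} is gained from an identity that couples consecutive steps. For $n\ge1$, testing \eqref{EL} with $1/(\rho_n\rho_{n+1})$ gives
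\[
\int\Big(\frac1{\rho_n}-\frac1{\rho_{n+1}}\Big)=2\tau\int\nabla l_{n+1}\cdot\nabla g_{n+1}
=\tau\int\big(|\nabla g_{n+1}|^2+|\nabla l_{n+1}|^2-|\nabla l_n|^2\big).
\]
Testing the first step with $1/\rho_1$ gives $2\tau\delta\int|\nabla l_1|^2\le|\Omega|$. Summing, we obtain
\begin{equation}\label{twostep}
\tau\sum_{n\ge2}\int|\nabla g_n|^2\le C/\delta .
\end{equation}
Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $\log64$ and to $0$ above $\log64+L/2$, with $|\theta'|\le4/L$. Set $\sigma_0=\sigma_1=0$, which contributes at most $C\sqrt\tau$ to \eqref{cons}. For $n\ge2$ set $\sigma_n=\rho_{n+1}^2\,\theta(2l_{n+1}-g_n)$. Then
\[
J_n-\nabla\sigma_n=w_n\nabla p_{n+1}+\rho_{n+1}^2\theta'\,\nabla g_n,\qquad w_n=\rho_n-\rho_{n+1}(\theta+\theta').
\]
Outside $S_n=\{\rho_{n+1}^2>64\rho_n\rho_{n-1}\}$ we have $\theta=1$ and $\theta'=0$. On $S_n$, one of $\rho_n,\rho_{n-1}$ is less than $\rho_{n+1}/8$, so $\rho_{n+1}\le2|\rho_{n+1}-\rho_n|+2|\rho_n-\rho_{n-1}|$. By \eqref{energy}, $\tot{\one_{S_n}\rho_{n+1}^2}\le C\tau$. This bounds the second term in \eqref{cons}. Together with \eqref{twostep} it gives
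\[
\tot{\rho_{n+1}^2|\theta'||\nabla g_n|}\le CL^{-1}\sqrt{\tau/\delta}=C/c .
\]
Finally, $S_n\subset A_n\cup A_{n-1}$, and $\rho_{n+1}^2/\rho_n\le C\delta^{-1/2}$ wherever $\theta+\theta'\ne0$. Hence $w_n^2/\rho_n\le C\delta^{-1/2}(q_n+q_{n-1})$. Using \eqref{neg} with $\nu=1/4$ and \eqref{CS}, we get $\tot{|w_n\nabla p_{n+1}|}\le C\sqrt\tau\delta^{-3/8}\le C/c$.
\end{proof}

The error bound now follows from the classical $H^{-1}$ argument for degenerate diffusion; see for instance \cite{NV}.

\begin{theorem}[Error estimate]\label{thm:rate}
Let $\rho$ solve \eqref{pme}. For every $T>0$,
\[
\int_0^T\!\!\int_\Omega|\rho_\tau-\rho|^{m+1}\rd x\rd t\le C\Big(\frac1c+T\delta^2\Big).
\]
\end{theorem}
\begin{proof}
Let $\hat\rho$ be the piecewise linear interpolant of the $\rho_n$. The function $e=\hat\rho-\delta-\rho$ is bounded, has mean zero, and vanishes at $t=0$. Let $-\Delta\psi=e$ with the Neumann condition. Elliptic $W^{2,q}$ estimates with $q>d$ give $\|\nabla\psi\|_\infty\le C$. On $(t_n,t_{n+1})$,
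\begin{align*}
\frac12\frac{d}{dt}\|\nabla\psi\|_2^2&=-\int(J_n-\nabla\sigma_n)\cdot\nabla\psi-\int(\sigma_n-\rho^m)e\\
&\le C\|J_n-\nabla\sigma_n\|_1+C\|\sigma_n-\rho_\tau^m\|_1-\int(\rho_\tau^m-\rho^m)e .
\end{align*}
The product $\Pi=(\rho_\tau^m-\rho^m)(\rho_\tau-\rho)$ dominates both $|\rho_\tau-\rho|^{m+1}$ and $|\rho_\tau^m-\rho^m|^2/C$. By Young's inequality,
\[
-(\rho_\tau^m-\rho^m)e\le-\tfrac12\Pi+C(\rho_{n+1}-\rho_n)^2+C\delta^2 .
\]
Integrate in time and use \eqref{energy} and \eqref{cons}.
\end{proof}

\subsection{The speed limit}
Next we show that a front cannot move faster than a multiple of $c$. Fix a $1$-Lipschitz function $\xi$, a level $b\in[\delta,2\delta]$ and $\eps\in(0,1/4]$. With a constant $C_0$ chosen below, put
\[
\omega_n(y)=\|(\rho_n-b)_+\|_{L^\infty(\Omega\cap\{\xi>y\})},\quad
r(a)=C_0\sqrt{\tau\delta(\delta+a)^{m-2}},\quad
\lambda=\sup_{0<a\le\delta}r(a).
\]
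We call $y$ a \emph{barrier} for $\rho_n$ if $\omega_n(y+j\lambda)\le2^{-j}\eps\delta$ for all integers $j\ge0$. Any number larger than a barrier is a barrier.

\begin{lemma}\label{lem:barrier}
There is $C_0=C_0(m,\Omega)$ with the following property. If $y$ is a barrier for $\rho_n$ and $\omega_{n+1}(y)\le2^I\eps\delta$ for an integer $I\ge3$, then $y+2\lambda+\sum_{i=3}^Ir(2^i\eps\delta)$ is a barrier for $\rho_{n+1}$. In particular, $y+C_\eps c\tau$ is a barrier for $\rho_{n+1}$ whenever $y$ is one for $\rho_n$.
\end{lemma}
\begin{proof}
We first claim that, for any $y$ and any $a>0$,
\begin{equation}\label{halve}
\omega_n(y)\le\min\{\delta,a/4\}\ \text{ and }\ \omega_{n+1}(y)\le a\quad\Longrightarrow\quad\omega_{n+1}(y+r(a))\le a/2 .
\end{equation}
Let $z=(p_{n+1}-p(b+a/4))_+$. On $\{\xi>y\}$ we have $\delta\le\rho_n\le\min\{3\delta,b+a/4\}$, and $z$ is comparable to $(\delta+a)^{m-2}(\rho_{n+1}-b-a/4)_+$. Test \eqref{EL} with $\phi\min\{kz,1\}$, where $\phi\ge0$, and let $k\to\infty$. This shows that
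\[
-\nabla\cdot(\delta^{-1}\rho_n\nabla z)+\kappa z\le0\quad\text{in }\{\xi>y\},\qquad \kappa^{-1}=C\tau\delta(\delta+a)^{m-2},
\]
for test functions that need not vanish on $\partial\Omega$. Let $\xi(x_0)>y+r$ and $\Omega_r=\Omega\cap B_r(x_0)$. Caccioppoli's inequality gives
$\|z\|_{L^2(\Omega_{r/2})}\le C(r\sqrt\kappa)^{-1}\|z\|_{L^2(\Omega_r)}$.
The coefficient $\delta^{-1}\rho_n$ lies in $[1,3]$. So the De Giorgi--Moser bound for subsolutions \cite[Theorem 8.17]{GT}, applied after flattening and reflection near $\partial\Omega$, gives $z\le C|\Omega_r|^{-1/2}\|z\|_{L^2(\Omega_{r/2})}$ near $x_0$. Therefore $\rho_{n+1}-b-a/4\le Ca/(r\sqrt\kappa)$ near $x_0$. This is at most $a/4$ if $r=r(a)$ and $C_0$ is large, which proves \eqref{halve}.

Apply \eqref{halve} with $a=2^i\eps\delta$ for $i=I,\dots,3$. We reach $\omega_{n+1}(y')\le4\eps\delta$ at $y'=y+\sum_{i=3}^Ir(2^i\eps\delta)$. Then apply it at $y'+j\lambda$ with $a=2^{2-j}\eps\delta$. By induction $\omega_{n+1}(y'+j\lambda)\le2^{2-j}\eps\delta$ for all $j$, so $y'+2\lambda$ is a barrier.

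For the last assertion, take the least $I$ with $2^I\eps\delta\ge K$. The shift is at most a constant $C_\eps$ times $\sqrt{\tau\delta^{m-1}}$, $\sqrt{\tau\delta}\log(1/\delta)$ or $\sqrt{\tau\delta}$ in the three cases of \eqref{speed}. Each of these equals $c\tau$.
\end{proof}

\begin{theorem}[Speed limit and sharp convergence condition]\label{thm:iff}
There is $C_1=C_1(m,K,\Omega)$ such that
\begin{equation}\label{limit}
\rho_n\le2\delta\quad\text{a.e. on }\{x:\operatorname{dist}(x,\operatorname{supp}\rin)>C_1c\,t_n\}.
\end{equation}
Moreover, for any $T>0$ and any sequence $(\tau,\delta)\to(0,0)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $c(\tau,\delta)\to\infty$;
\item[(b)] $\rho_\tau$ converges in $L^1((0,T)\times\Omega)$ to the solution of \eqref{pme} for every bounded $\rin\ge0$;
\item[(c)] this holds for every $\rin\in C_c^\infty(\Omega)$ with $0\le\rin\le1$;
\item[(d)] this holds for the indicator function of one ball $B\Subset\Omega$.
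\end{enumerate}
\end{theorem}
\begin{proof}
Take $\xi=\operatorname{dist}(\cdot,\operatorname{supp}\rin)$, $b=\delta$ and $\eps=1/4$. Then $0$ is a barrier for $\rho_0$, and Lemma~\ref{lem:barrier} gives \eqref{limit}.

Theorem~\ref{thm:rate} shows that (a) implies (b), which contains (c) and (d). Suppose that $c\le\bar c$ along a subsequence. Consider a Barenblatt solution with initial height $1/2$ and small initial radius $r$. By scaling, its radius equals $3r$ at time $C_2r^2$, with $C_2$ independent of $r$. For (c), choose $\rin$ above its initial profile and supported in the concentric ball of radius $2r$. For (d), place the profile inside $B$, touching $\partial B$. In either case, the comparison principle makes $\rho$ positive near a point at distance $r/2$ from $\operatorname{supp}\rin$, at times near $C_2r^2<T$. If $C_1\bar cC_2r^2<r/2$, then \eqref{limit} makes $\rho_\tau$ tend to zero there. So (c) and (d) fail.
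\end{proof}

\subsection{Convergence at low speed}
Where the density is already positive, no condition on $\delta$ is needed.

\begin{lemma}\label{lem:local}
Let $\zeta\in C_c^\infty(\Omega;[0,1])$ and $k=2+4/(m-1)$, and suppose that $\rho_{n_0}\ge a>0$ on $\operatorname{supp}\zeta$. If $\tau$ is small depending on $\zeta$, and $t_{n_0}\le t_N\le T+1$, then
\[
\int\frac{\zeta^k}{\rho_N}\le C,\qquad \tau\sum_{n=n_0}^{N-1}\int\zeta^{k/2}|J_n-\nabla\rho_{n+1}^m|\le C\sqrt\tau .
\]
Here $C$ also depends on $a$, $\zeta$ and $T$, but not on $\delta$.
\end{lemma}
\begin{proof}
Let $D_n=(\rho_{n+1}-\rho_n)^2/(\rho_n\rho_{n+1}^2)$, the Bregman divergence of $1/r$. Testing \eqref{EL} with $-\zeta^k\rho_{n+1}^{-2}$ and using Young's inequality, we find
\[
\int\zeta^k\Big(\frac1{\rho_{n+1}}-\frac1{\rho_n}+D_n\Big)\le C\tau\int\zeta^{k-2}\rho_{n+1}^{m-1}\frac{\rho_n}{\rho_{n+1}^2}.
\]
Where $\rho_{n+1}^{m-1}>\zeta^2$, the last integrand is bounded by the choice of $k$. Elsewhere it is at most $\zeta^k\rho_n/\rho_{n+1}^2\le\zeta^k(D_n+2/\rho_{n+1})$. The discrete Gronwall inequality bounds $\int\zeta^k/\rho_N+\sum_n\int\zeta^kD_n$. The second estimate follows from \eqref{CS} with $w_n=\zeta^{k/2}(\rho_n-\rho_{n+1})$.
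\end{proof}

\begin{theorem}[Pinned limit]\label{thm:pin}
Let $O\Subset\Omega$ be a Lipschitz domain. Assume that $\rin$ vanishes outside $O$ and has a positive lower bound on each compact subset of $O$. If $\tau,\delta,c\to0$, then $\rho_\tau$ converges in $L^1((0,T)\times\Omega)$ to the solution of the porous medium equation in $O$ with no flux through $\partial O$, extended by zero.
\end{theorem}
\begin{proof}
By \eqref{limit} and \eqref{energy}, both $\rho_\tau$ and $J_\tau$ tend to zero locally outside $\overline O$. By Lemma~\ref{lem:local}, $\nabla\rho_\tau^m$ is bounded in $L^1((0,T)\times O')$ for every $O'\Subset O$. Since $|r-s|^m\le|r^m-s^m|$, spatial mollifications approximate $\rho_\tau$ in $L^1((0,T)\times O)$, uniformly along the sequence. Each family of mollifications is precompact, because \eqref{EL} and \eqref{energy} give
\begin{equation}\label{time}
\|\rho_\tau(t)-\rho_\tau(t')\|_{(H^1)'}\le C(|t-t'|+\tau)^{1/2}.
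\end{equation}
Along a subsequence, therefore, $\rho_\tau\to\rho$ in $L^1$ and $J_\tau\rightharpoonup J$ in $L^2$. Lemma~\ref{lem:local} gives $J=\nabla\rho^m$ in $O$, and $J=0$ a.e. outside $O$. Passing to the limit in \eqref{EL},
\[
\int_0^T\!\!\int_O(\rho\,\partial_t\phi-\nabla\rho^m\cdot\nabla\phi)+\int_O\rin\phi(0)=0
\]
for all smooth $\phi$ with $\phi(T)=0$. By density, this is the weak form of the no-flux problem in $O$. Its solution is unique, as one sees by testing the difference of two solutions with $\int_t^T(\rho^m-\tilde\rho^m)$. Hence the whole sequence converges.
\end{proof}

\section{Convergence at the critical speed}\label{sec:crit}
In this section $m\ge2$, $\Omega=(0,R)$, and $\rin$ is nonincreasing with support $[0,s_0]$, where $0<s_0<R$. By reflection this covers symmetric bumps. We let $\tau,\delta\to0$ with $c\to c_0\in(0,\infty)$, and put
\[
\gamma=\frac{m-2}2,\qquad v_*=\frac{\sqrt2\,m}{m-2}\,c_0\quad(m>2),\qquad v_*=\sqrt2\,c_0\quad(m=2).
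\]
The limit will solve \eqref{pme} behind a front $s(t)$, but may jump to zero across it. With $a(t)=\rho(s(t)-,t)$ denoting the height of the jump, the front law is
\begin{equation}\label{law}
\begin{cases}
\dot s=v_*\,a^\gamma,&m>2,\\
0\le\dot s\le v_*\ \text{ and }\ (v_*-\dot s)\,a=0,&m=2.
\end{cases}
\end{equation}
More precisely, we call $(\rho,s)$ a \emph{speed-limited solution} on $[0,T]$ if the following hold.
\begin{enumerate}
\item[(S1)] The front $s$ is Lipschitz and $s<R$. The density $\rho\in C([0,T];L^1)$ is bounded, $\rho(0)=\rin$, and each $\rho(\cdot,t)\ge0$ is nonincreasing with support $[0,s(t)]$.
\item[(S2)] The density is smooth in $Q=\{0<x<s(t),\,0<t<T\}$. The flux $F$, equal to $-\partial_x\rho^m$ in $Q$ and to zero elsewhere, satisfies $\iint_QF^2/\rho<\infty$. The equation $\partial_t\rho+\partial_xF=0$ holds weakly in $\Omega$, with no flux at the endpoints.
\item[(S3)] The law \eqref{law} holds for almost every $t$.
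\end{enumerate}

\subsection{Uniqueness of the limit}
In mass coordinates, \eqref{law} becomes a monotone boundary condition. This allows us to use Otto's doubling of the time variable \cite{Otto96}.

\begin{proposition}\label{prop:unique}
There is at most one speed-limited solution on $[0,T]$.
\end{proposition}
\begin{proof}
Let $M=\int\rin$, and let $X(\cdot,t):(0,M)\to(0,s(t))$ be the inverse of $x\mapsto z=\int_0^x\rho$. Set $u=\partial_zX=1/\rho$ and $P=u^{-m}$. From $\partial_tz=-F$ we get $\partial_tX=F/\rho=-\partial_zP$. By (S2), $P\in L^2(0,T;H^1(0,M))$, and its trace at $M$ is $a^m$. For $\phi\in H^1(0,M)$ we have $\int u\phi=s\phi(M)-\int X\phi'$, and so
\begin{equation}\label{lag}
\frac d{dt}\int u\phi\rd z=\dot s\,\phi(M)+\int\partial_zP\,\phi'\rd z .
\end{equation}
Also $u\in C([0,T];L^1)$. Indeed, $X$ is convex in $z$ and continuous in $t$, so $u(t')\to u(t)$ a.e. as $t'\to t$, while $\int u=s$ is continuous.

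Let $H(r)=\tanh(kr)$ and $E(u,\bar u)=\int_{\bar u}^uH(\bar u^{-m}-r^{-m})\rd r$. This function is convex in $u$ and increases to $|u-\bar u|$ as $k\to\infty$. Fix $\bar u\in L^1$ with $\bar P=\bar u^{-m}\in H^1$. Then $\frac d{dt}\int E(u,\bar u)$ equals the right side of \eqref{lag} with $\phi=\phi(t)=H(\bar P-P(t))$. This is the chain rule of \cite{AL}. To verify it, note that convexity places the increment of $\int E$ over $[t,t+h]$ between $\int(u(t+h)-u(t))\phi(t)$ and $\int(u(t+h)-u(t))\phi(t+h)$. After division by $h$, both converge in $L^1_{\rm loc}(0,T)$ to the stated expression, by \eqref{lag}.

Given two solutions, apply this to $u_1(t)$ with $\bar u=u_2(t')$, and to $u_2(t')$ with $\bar u=u_1(t)$. Evaluating the first solution at $t$ and the second at $t'$, we obtain
\[
\partial_t\!\int E(u_1,u_2)+\partial_{t'}\!\int E(u_2,u_1)
=(\dot s_1-\dot s_2)H(a_2^m-a_1^m)-\int H'(P_2-P_1)|\partial_z(P_1-P_2)|^2 .
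\]
The right side is nonpositive, because $a_1>a_2$ implies $\dot s_1\ge\dot s_2$ by \eqref{law}, and likewise with the indices exchanged. Letting $k\to\infty$ gives $(\partial_t+\partial_{t'})\|u_1(t)-u_2(t')\|_1\le0$ in distributions. This norm is continuous in $(t,t')$ and vanishes at $(0,0)$, so it vanishes on the diagonal.
\end{proof}

\subsection{The front law}
Put $F_n=-J_n$ and
\[
\Lambda(a)=\sqrt{\frac\delta\tau}\int_\delta^a\frac{p'(r)}{\sqrt{2r^m}}\rd r=
\begin{cases}
\frac{\sqrt2\,m}{m-2}\,c\,(a^\gamma-\delta^\gamma),&m>2,\\[1mm]
\sqrt2\,c\,\big(1+\frac{\log a}{\log(1/\delta)}\big),&m=2.
\end{cases}
\]
The function $\Lambda$ is increasing, and $\Lambda(a)\to v_*a^\gamma$ for each $a>0$. The next lemma says that a front of height $a$ has width about $\tau\Lambda(a)$.

\begin{lemma}\label{lem:profile}
Each $\rho_n$ is nonincreasing, $F_n\ge0$, and
\begin{equation}\label{upper}
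\tau|\partial_x\Lambda(\rho_{n+1})|\le1 .
\end{equation}
If $\eps\le1/12$, $\rho_n\le(1+2\eps)\delta$ on $(y,R)$ and $\rho_{n+1}(R)\le2\delta$, then
\begin{equation}\label{lower}
\tau|\partial_x\Lambda(\rho_{n+1})|\ge1-6\eps\quad\text{a.e. on }(y,R)\cap\{\rho_{n+1}\ge\delta/\eps\}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{EL}, $\tau F_n'=\rho_n-\rho_{n+1}$ and $F_n(0)=F_n(R)=0$. Suppose that $\rho_n$ is nonincreasing. On a component of $\{F_n<0\}$, $\rho_{n+1}$ would increase. Then $F_n$ would be concave there with zero boundary values, which is impossible. Hence $F_n\ge0$ and $\rho_{n+1}$ is nonincreasing. Moreover,
\[
-\frac\tau2(F_n^2)'=\rho_n(\rho_{n+1}-\rho_n)|\partial_xp_{n+1}|,\qquad
\tau|\partial_x\Lambda(\rho_{n+1})|=\frac{\sqrt{\tau\delta}\,F_n}{\rho_n\sqrt{2\rho_{n+1}^m}} .
\]
Integrating the first identity over $(x,R)$ and using monotonicity gives $\frac\tau2F_n^2\le\rho_n\rho_{n+1}^m$. This proves \eqref{upper}. For \eqref{lower}, let $a=\rho_{n+1}(x)\ge\delta/\eps$ and integrate up to a point where $\rho_{n+1}=2\delta$:
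\[
\frac\tau2F_n(x)^2\ge\delta\int_{2\delta}^a(r-2\delta)p'(r)\rd r\ge\delta\big(a^m-2\delta p(a)\big)\ge(1-4\eps)\delta a^m .
\]
It remains to note that $\sqrt{1-4\eps}/(1+2\eps)\ge1-6\eps$.
\end{proof}

\begin{theorem}[Critical limit]\label{thm:crit}
There are $T_*\in(0,\infty]$ and a pair $(\rho,s)$ which is the unique speed-limited solution on $[0,T]$ for every $T<T_*$. If $T_*$ is finite, then $s(t)\to R$ as $t\to T_*$. The whole sequence $\rho_\tau(t)$ converges to $\rho(t)$ in $L^1(\Omega)$, locally uniformly for $t\in[0,T_*)$.
\end{theorem}
\begin{proof}
\emph{Step 1: compactness.} Bounded sets of monotone functions are precompact in $L^1$. By \eqref{time}, a subsequence of $\rho_\tau$ converges in $L^1(\Omega)$, locally uniformly in $t$, to some $\rho\in C([0,\infty);L^1)$. We may assume that $-J_\tau\rightharpoonup F$ in $L^2$. Then $\partial_t\rho+\partial_xF=0$. By \eqref{energy} and lower semicontinuity, $\iint F^2/\rho<\infty$, and $F=0$ where $\rho=0$.

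Let $[0,s(t)]$ be the support of $\rho(t)$. If $x<s(t)$, monotonicity bounds $\rho_\tau(t)$ from below on $(0,x)$, uniformly for small $\tau$. Lemma~\ref{lem:local} shows that $\rho>0$ and $F=-\partial_x\rho^m$ on $(0,x)$ at later times. In particular, $s$ is nondecreasing.

\emph{Step 2: no thin film runs ahead of the front.} We claim that for $s(t)<x<R$ and $\eps>0$, eventually
\begin{equation}\label{nofilm}
\rho_\tau\le(1+\eps)\delta\quad\text{on }(x,R)\times[0,t].
\end{equation}
Write $z_n=\rho_n-\delta$ and consider the indices $n\le\lceil t/\tau\rceil$. Suppose that all $z_n\le\alpha$ on $(y,R)$, where $y>s_0$ and $y+2r<R$. Let $\zeta=\min\{1,(\cdot-y)_+/r\}$ and test \eqref{EL} with $\zeta^2z_{n+1}$. Since $\zeta z_0=0$ and $p'$ is bounded,
\[
r\,z_n(y+2r)^2\le\int\zeta^2z_n^2\le2\tau\sum_{j<n}\int\rho_jp'(\rho_{j+1})z_{j+1}^2|\zeta'|^2\le C(t+1)\frac{(\delta+\alpha)\alpha^2}r .
\]
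As long as $\alpha\ge\eps\delta$, the bound $\alpha$ is therefore halved over a distance $C_{\eps,t}\sqrt\alpha$. Start at a point $y\in(s(t),x)$, where Step 1 and monotonicity provide a bound $\alpha_0\to0$. Repeated halving reaches $\eps\delta$ within a distance $C_{\eps,t}\sqrt{\alpha_0}\to0$. This proves \eqref{nofilm}.

\emph{Step 3: the front is not too fast.} Let $t<t'$ satisfy $s(t)+v_*K^\gamma(t'-t)<R$. We use barriers with $\xi(x)=x$ and $b=(1+\eps)\delta$. Starting from $y_n=s(t)+\eps$ at $n=\lceil t/\tau\rceil$, define
\[
y_n'=y_n+\frac{\tau\Lambda(\rho_{n+1}(y_n))}{1-6\eps},\qquad y_{n+1}=y_n'+\eps\tau .
\]
For small $\eps$, and then small $\tau$, these points stay a fixed distance from $R$ up to time $t'$. We show by induction that $y_n$ is a barrier for $\rho_n$. The first one is, by \eqref{nofilm}.

If $y_n$ is a barrier, then $\rho_n\le(1+2\eps)\delta$ on $(y_n,R)$. The last assertion of Lemma~\ref{lem:barrier} gives $\rho_{n+1}(R)\le2\delta$. Hence \eqref{lower} applies, and it forces $\rho_{n+1}(y_n')\le\delta/\eps$. Apply Lemma~\ref{lem:barrier} again at $y_n'$, now with $I$ depending only on $\eps$. It gives a barrier for $\rho_{n+1}$ at $y_n'+C_\eps\sqrt{\tau\delta^{m-1}}$. Since $m\ge2$ and $c$ is bounded, $\sqrt{\tau\delta^{m-1}}=o(\tau)$. This closes the induction.

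We have $\rho_n\le2\delta$ beyond $y_n$, and $\rho_{n+1}(y_n)\le\rho_{n+1}(s(t))$. Passing to the limit and then sending $\eps\to0$, we obtain
\begin{equation}\label{notfast}
s(t')-s(t)\le v_*\int_t^{t'}\rho(x,r)^\gamma\rd r\qquad\text{for }0<x<s(t).
\end{equation}
Thus $s$ is $v_*K^\gamma$-Lipschitz; for the excluded pairs $t,t'$ this follows from $s\le R$. Let $T_*$ be the first time at which $s=R$, if there is one, and $T_*=\infty$ otherwise. Fix $T<T_*$.

In $Q$, the density is a weak solution of \eqref{pme} by Step 1. It is locally bounded away from zero, by monotonicity and continuity in $L^1$. The equation is then locally uniformly parabolic, so $\rho$ is smooth in $Q$ \cite{LSU}. This gives (S1) and (S2). Letting $t'\downarrow t$ and then $x\uparrow s(t)$ in \eqref{notfast} gives $\dot s\le v_*a^\gamma$ a.e., where $a^0=1$.

\emph{Step 4: a jump is not too slow.} Fix $\eps\in(0,1/4)$ and put $\beta=\delta^{1-\eps}$, $\beta'=\delta^{1-2\eps}$. Since $c_0>0$, we have $\tau/\beta\to0$. Define
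\[
x_n=\sup\{x:\rho_n(x)>\beta\},\qquad x_n'=\sup\{x:\rho_n(x)>\beta'\},\qquad Y_n=\int\min\{\rho_n/\beta',1\},
\]
and $a_n=\rho_{n+1}(x_n)$. By conservation of mass and \eqref{nofilm}, the points $x_n,x_n'$ lie in $(0,R)$ up to time $T$. For fixed $t\in(0,T]$, let $n$ be the index with $t\in(t_n,t_{n+1}]$. Steps 1 and 2 show that $x_n\to s(t)$ and $Y_n\to s(t)$. Splitting the integral at $x_{n+1}'$ gives
\[
Y_{n+1}-Y_n\ge\int_0^{x_{n+1}'}\Big(1-\frac{\rho_n}{\beta'}\Big)_++\frac{\tau F_n(x_{n+1}')}{\beta'}\ge(1-\delta^\eps)(x_{n+1}'-x_n)_+ .
\]
Therefore, by \eqref{upper},
\begin{equation}\label{advance}
Y_{n+1}-Y_n\ge(1-\delta^\eps)\,\tau\big(\Lambda(a_n)-\Lambda(\beta')\big)_+ .
\end{equation}

We now compare $a_n$ with $a(t)$. Fix a small $h>0$ and let $x=s(t)-h$. For each $t$, eventually $x<x_n<x+2h$, and then
\[
\rho_{n+1}(x)^m-a_n^m=\int_x^{x_n}\rho_{n+1}|\partial_xp_{n+1}|
\le\sqrt{2h}\,\|F_n\|_2+\int_{\{\rho_n\ge\beta\}}|\rho_{n+1}-\rho_n||\partial_xp_{n+1}| .
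\]
The time integral of the last term is at most $C\sqrt{\tau/\beta}\to0$, by \eqref{energy} and \eqref{CS}. Also $\liminf\rho_{n+1}(x)\ge a(t)$. Dominated convergence gives $\limsup\int_0^T(a(t)^m-a_n^m)_+\rd t\le C\sqrt{hT}$. As $h$ is arbitrary, $\liminf a_n\ge a(t)$ for a.e. $t$ along a further subsequence.

Finally, $\limsup\Lambda(\beta')\le2\eps v_*$. Sum \eqref{advance}, apply Fatou's lemma and let $\eps\to0$:
\[
s(t')-s(t)\ge v_*\int_t^{t'}a^\gamma\one_{\{a>0\}}\qquad\text{for }0<t<t'\le T.
\]
Together with Step 3, this is \eqref{law}.

By Proposition~\ref{prop:unique}, two subsequential limits agree as long as both fronts are below $R$. The fronts are continuous, so the two limits have the same $T_*$. Hence the whole sequence converges.
\end{proof}

\begin{remark}
In mass coordinates, the three regimes correspond to three boundary conditions for $P=\rho^m$ at the front. For $c\to\infty$ it is the Dirichlet condition $P=0$, and for $c\to0$ the Neumann condition $\partial_zP=0$. The law \eqref{law}, with $\dot s=-\partial_zP$, is a nonlinear Robin condition between them.
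\end{remark}

\section{Applications}\label{sec:app}
\subsection{Porous medium fronts and the Barenblatt test}
Theorem~\ref{thm:crit} decides convergence for each individual monotone datum.

\begin{corollary}[Sharp constant]\label{cor:sharp}
Let $m$, $\Omega$ and $\rin$ be as in Section~\ref{sec:crit}. Let $\rho$ solve \eqref{pme}, and suppose that its front satisfies $s_0<s(T)<R$. Let $v_{\max}\in(0,\infty]$ be the Lipschitz constant of $s$ on $[0,T]$. As $\tau,\delta\to0$, we have $\rho_\tau\to\rho$ in $L^1((0,T)\times\Omega)$ if and only if
\[
\liminf\sqrt{\frac{2\delta}\tau}\,\log\frac1\delta\ge v_{\max}\quad(m=2),\qquad\qquad \frac\delta\tau\to\infty\quad(m>2).
\]
\end{corollary}
\begin{proof}
It suffices to consider subsequences with $c\to c_0\in[0,\infty]$. If $c_0=\infty$ there is convergence by Theorem~\ref{thm:rate}, and if $c_0=0$ there is none by \eqref{limit}. Otherwise, by Theorem~\ref{thm:crit}, convergence holds exactly when $\rho$ is a speed-limited solution on $[0,T]$.

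Step 1 above makes no use of the value of $c$. Applied to a sequence with $c\to\infty$, it shows that the exact solution is monotone and satisfies $\iint F^2/\rho<\infty$. The exact solution is also continuous for $t>0$, so $a\equiv0$. It is therefore speed-limited exactly when $s$ is Lipschitz and satisfies \eqref{law} with $a=0$. For $m=2$ this means $v_{\max}\le v_*$. For $m>2$ it contradicts $s(T)>s_0$.
\end{proof}

Conservation of mass gives $\|\rho_\tau(t)-\rho(t)\|_1\ge\delta|\Omega|$. So for $m>2$ and any such moving front, no choice of $\delta(\tau)$ makes \eqref{scheme} first order accurate in $L^1$.

\begin{remark}
The Barenblatt test in \cite{WY} has $m=2$ and $s(t)=\sqrt{9.6}\,(t+10^{-3})^{1/3}$, so $v_{\max}\approx103$. With its time step $\tau=2\times10^{-4}$ and a background $\delta=10^{-8}$, the speed in Corollary~\ref{cor:sharp} is about $0.18$. This does not contradict the good agreement reported there. The spatial grid moves mass by one cell per step even without a background, and $\Delta x/\tau=200$ in that test.
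\end{remark}

\subsection{Aggregation-diffusion equations}
We return to general $d$ and $m>1$, and consider
\[
\energy(\rho)=\int U(\rho)+V\rho+\tfrac12\rho\,(W*\rho),
\]
with $V\in C^2(\overline\Omega)$ and an even $W\in C^2(\mathbb R^d)$. A drift can drain the background, so we now minimize in \eqref{scheme} over $\rho\ge\delta$. When $V=W=0$ this changes nothing, by Lemma~\ref{lem:EL}. Minimizers exist by the direct method in $L^m$, and any of them may be chosen.

\begin{theorem}[Convergence with potential and interaction]\label{thm:agg}
Let $\tau,\delta\to0$ with $\tau=o(\delta^{\min\{m-1,1\}})$. Then every subsequence of $\rho_\tau$ has a further subsequence converging in $L^1((0,T)\times\Omega)$ to a bounded weak solution of
\[
\partial_t\rho=\Delta\rho^m+\nabla\cdot\big(\rho\nabla(V+W*\rho)\big),\qquad\rho(0)=\rin,
\]
with no flux through $\partial\Omega$ and $\rho^m\in L^2(0,T;H^1)$. For $m\ne2$, the condition cannot be weakened.
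\end{theorem}
\begin{proof}
The last assertion follows from Theorem~\ref{thm:iff} with $V=W=0$. Below, sums run over $t_n<T$, and constants may depend on $T$, $V$ and $W$.

\emph{Step 1: basic estimates.} The functions $\varphi_n=V+W*\rho_n$ are bounded in $C^2(\overline\Omega)$. Varying along segments shows that $\rho_{n+1}$ also solves the convex problem with energy $\int U(\rho)+\varphi_{n+1}\rho$. Repeat the proof of Lemma~\ref{lem:EL} with $U$ restricted to $[\delta,\infty)$, truncating $\pi+\varphi_{n+1}$ between the infimum and supremum of $p_n+\varphi_{n+1}$. This gives $\pi_{n+1}\in H^1\cap L^\infty$ such that \eqref{EL} holds with
\[
J_n=\rho_n\nabla(\pi_{n+1}+\varphi_{n+1}),\quad p_{n+1}=\max\{\pi_{n+1},p(\delta)\},\quad
p_{n+1}+\varphi_{n+1}\le\sup(p_n+\varphi_{n+1}).
\]
Using $\rho_n$ as a competitor gives $\tot{|J_n|^2/\rho_n}\le C$. Hence $\sum_n\|\varphi_{n+1}-\varphi_n\|_\infty\le C\tot{|J_n|}\le C$, and the $\rho_n$ are uniformly bounded. Also, \eqref{CS} holds both for $\pi_{n+1}$ and for $p_{n+1}$. Testing with $p_{n+1}$ gives $\tot{D_U(\rho_n,\rho_{n+1})}\le C\tau$, and so $\tot{|\rho_{n+1}-\rho_n|}\to0$. For any levels $\alpha\to0$, \eqref{CS} now yields
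\begin{equation}\label{low}
\tot{\one_{\{\rho_{n+1}\le\alpha\}}\rho_n|\nabla\pi_{n+1}|}\le C\tot{\alpha+|\rho_{n+1}-\rho_n|}^{1/2}\to0 .
\end{equation}
It is enough to find $\sigma_n\in H^1$ with
\begin{equation}\label{goal}
\tot{|\rho_n\nabla\pi_{n+1}-\nabla\sigma_n|}+\tot{|\sigma_n-\rho_{n+1}^m|}\to0 .
\end{equation}
Indeed, $\tot{|\nabla\sigma_n|}$ is then bounded, and the compactness argument of Theorem~\ref{thm:pin} applies. The weak $L^2$ limit of $J_\tau$ is then $\nabla\rho^m+\rho\nabla(V+W*\rho)$.

\emph{Step 2: the case $m\ge2$.} Take $\sigma_n=\max\{\rho_{n+1},\alpha\}^m$, where $\alpha\ge\delta$ tends to zero so slowly that $\alpha^{2-m}\tau/\delta\to0$. We have $D_U(r,s)\ge s^{m-2}(r-s)^2$. By \eqref{CS}, the set $\{\rho_{n+1}>\alpha\}$ contributes at most $C(\alpha^{2-m}\tau/\delta)^{1/2}$ to \eqref{goal}. On its complement, use \eqref{low} and $|\sigma_n-\rho_{n+1}^m|\le\alpha^m$.

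\emph{Step 3: the case $m<2$.} By \eqref{low} with $\alpha=\delta$, we may replace $\pi_{n+1}$ by $p_{n+1}$ in \eqref{goal}. The proof of Proposition~\ref{prop:cons} then applies, once \eqref{neg} is known for $\nu=(m-1)/2$. With $\eta=r^{-\nu}$, put
\[
\mathcal B=\tau^{-1}\tot{D_\eta(\rho_n,\rho_{n+1})},\qquad \mathcal D=\tot{\rho_n\rho_{n+1}^{\nu-1}|\nabla l_{n+1}|^2}.
\]
Testing with $\eta'(\rho_{n+1})$ gives
\begin{equation}\label{drift}
\mathcal B+\mathcal D\le C\delta^{-\nu}+C\Big|\tot{\rho_n\rho_{n+1}^{-\nu-1}\nabla l_{n+1}\cdot\nabla\varphi_{n+1}}\Big| .
\end{equation}
We estimate the drift with the envelope \eqref{Z}. With $w_n$ as in \eqref{wn},
\[
\rho_n\rho_{n+1}^{-\nu-1}\nabla l_{n+1}=-\tfrac1\nu\nabla Z_{n+1}^{-\nu}+\tfrac1\nu\one_{G_{n+1}^c}\nabla Z_{n+1}^{-\nu}+w_n\rho_{n+1}^{-\nu-1}\nabla l_{n+1}.
\]
Since $Z_{n+1}\ge\delta$, the first term contributes at most $C\delta^{-\nu}$ after integration by parts, including the boundary term. For the second, sum the geometric progressions in (ii) and argue as in \eqref{badgrad}. Its contribution is at most
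\[
C\tot{\one_{G_k\cap A_k}\rho_k^{-\nu}|\nabla l_k|}\le Cc^{-1}\sqrt{\mathcal B\mathcal D}.
\]
For the third, \eqref{h} gives $(q-1)^2q^{-\nu-1}\le Ch(q)$ for $q\le4$, and $q^{-\nu-1}\le C(h(q)+q^{-\nu})$ for all $q>0$. Therefore
\[
w_n^2\rho_n^{-1}\rho_{n+1}^{-\nu-1}\le CD_\eta(\rho_n,\rho_{n+1})+C\one_{G_{n+1}^c}Z_{n+1}^{-\nu}.
\]
By (i) and (ii), $\tot{\one_{G_{n+1}^c}Z_{n+1}^{-\nu}}\le C\tau(\delta^{-\nu}+\mathcal B)$. The Cauchy--Schwarz inequality then bounds the third contribution by $Cc^{-1}\sqrt{\mathcal D(\mathcal B+\delta^{-\nu})}$. As $c\to\infty$, the last two contributions can be absorbed in \eqref{drift}. We get $\mathcal B+\mathcal D\le C\delta^{-\nu}$, which gives \eqref{neg}.
\end{proof}

\section{Conclusion}\label{sec:end}
Freezing the metric in the JKO scheme imposes the speed limit \eqref{speed}, which conservation of mass, positivity and energy dissipation do not reveal. For the porous medium equation, in any dimension, the scheme converges for all bounded data exactly when this speed tends to infinity. When the speed tends to zero the front is pinned. When it has a finite positive limit, monotone one-dimensional solutions with $m\ge2$ follow the front law \eqref{law}.

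We have not identified the critical limit for $1<m<2$, for nonmonotone data, or in higher dimensions. With potentials and $m=2$, a logarithmic gap remains between our necessary and sufficient conditions. Our analysis assumes exact minimization and continuous space, and does not cover linear diffusion or singular kernels.

\begin{thebibliography}{99}
\bibitem{AL} H. W. Alt and S. Luckhaus, \emph{Quasilinear elliptic-parabolic differential equations}, Math. Z., 183 (1983), pp.~311--341.
\bibitem{BBG} J. W. Barrett, J. F. Blowey, and H. Garcke, \emph{Finite element approximation of the Cahn--Hilliard equation with degenerate mobility}, SIAM J. Numer. Anal., 37 (1999), pp.~286--318.
\bibitem{BBB} A. Benfanich, Y. Bourgault, and A. Beljadid, \emph{Convergence analysis of a semi-implicit time discretization for the doubly degenerate Richards equation}, arXiv:2602.19037, 2026.
\bibitem{CGT} C. Canc\`es, T. O. Gallou\"et, and G. Todeschi, \emph{A variational finite volume scheme for Wasserstein gradient flows}, Numer. Math., 146 (2020), pp.~437--480.
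\bibitem{CLX} H. Chen, H. Liu, and X. Xu, \emph{The Onsager principle and structure preserving numerical schemes}, arXiv:2406.12652, 2024.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{JKO} R. Jordan, D. Kinderlehrer, and F. Otto, \emph{The variational formulation of the Fokker--Planck equation}, SIAM J. Math. Anal., 29 (1998), pp.~1--17.
\bibitem{Keller} J. B. Keller, \emph{On solutions of $\Delta u=f(u)$}, Comm. Pure Appl. Math., 10 (1957), pp.~503--510.
\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{LWWYZ} C. Liu, C. Wang, S. M. Wise, X. Yue, and S. Zhou, \emph{A positivity-preserving, energy stable and convergent numerical scheme for the Poisson--Nernst--Planck system}, Math. Comp., 90 (2021), pp.~2071--2106.
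\bibitem{NV} R. H. Nochetto and C. Verdi, \emph{Approximation of degenerate parabolic problems using numerical integration}, SIAM J. Numer. Anal., 25 (1988), pp.~784--814.
\bibitem{Osserman} R. Osserman, \emph{On the inequality $\Delta u\ge f(u)$}, Pacific J. Math., 7 (1957), pp.~1641--1647.
\bibitem{Otto96} F. Otto, \emph{$L^1$-contraction and uniqueness for quasilinear elliptic-parabolic equations}, J. Differential Equations, 131 (1996), pp.~20--38.
\bibitem{Otto01} F. Otto, \emph{The geometry of dissipative evolution equations: the porous medium equation}, Comm. Partial Differential Equations, 26 (2001), pp.~101--174.
\bibitem{Vazquez} J. L. V\'azquez, \emph{The Porous Medium Equation: Mathematical Theory}, Oxford University Press, 2007.
\bibitem{WY} L. Wang and M. Yan, \emph{Hessian informed mirror descent}, arXiv:2106.13477, 2021.
\end{thebibliography}

\end{document}
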